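# A SQUARE-ROOT BOUND FOR DECOMPOSING ONE-PARAMETER LINEAR BILEVEL PROGRAMS TO RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching on the dual variables decomposes a linear program with equilibrium constraints into $2^\ell$ linear programs, where $\ell$ is the number of inner constraints. We consider the case where the inner problem is a linear maximization problem with one right-hand side parameter and a finite nonnegative optimal value. If a relative error $\varepsilon$ in this value is allowed, we show that $O(\varepsilon^{-1}2^{\ell/2}\,\ell\log\ell)$ linear programs suffice, whatever the data. For $\varepsilon\le1/2$, an example with coefficients of exponential length requires $2^{\ell/2-2}$ convex pieces. As a consequence, the interior point method of Allamigeon, Dadush, Loho, Natura and Végh, started near the central path, solves any strictly feasible primal-dual pair of linear programs with $n$ nonnegative variables in $O(2^{n/2}n^{5/2}\log^2n)$ iterations. This matches the known lower bound for path-following methods up to a polynomial factor. We also give explicit $N$-gons of extension complexity $(2+o(1))\log_2N$. The corresponding question for exact decompositions remains open.

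*Key words and phrases.* Equilibrium constraint, complementarity condition, parametric linear programming, set-pair inequality, interior point method, extension complexity.

## 1. Introduction

In a linear mathematical program with equilibrium constraints, shortly LMPEC, an affine function $f(x,y)$ is minimized over the points of a polyhedron $D$ at which $y$ solves an affine variational inequality with parameter $x$ (see [10]). Muu and Quy [13] proposed to solve this problem globally by branching in the space of the $\ell$ dual variables of the inner problem. Their binary tree has $2^\ell$ leaves, whatever the data and the number of primal variables. It is natural to ask how many convex subproblems a decomposition really needs.

We study this question when $x$ is a scalar and the equilibrium function is a constant vector $-c$. The problem is then

$$\min f(x,y)\quad\text{subject to}\quad (x,y)\in D,\ x\ge0, \tag{P}$$

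where $y$ solves

$$\varphi(x):=\max\{c^Ty:\ Ax+By+b\ge0\}. \tag{L(x)}$$

Here $A,b\in R^\ell$, $c\in R^m$, and $B$ is an $\ell\times m$ matrix.

Bilevel linear programs are already NP-hard with one parameter [14]. The function $\varphi$ can have on the order of $2^{\ell/2}$ pieces [12]. Bounds that do not depend on the data have come from counting complementarity patterns [7, 13] or vertices. The first count gives $2^\ell$. The second gives about $1.6^\ell$, by the Upper Bound Theorem [11].

The same gap occurs in two other places.

- The interior point method of [2] is governed by the number of affine pieces needed to approximate functions such as $\varphi$ within a constant factor. The bound given there is $O(2^nn^{3/2}\log n)$ iterations for $n$ inequalities. The lower bound of [4], which improves on [1], is $\Omega(2^{n/2})$.
- Some $N$-gons are projections of polyhedra with $2\log_2N+O(1)$ inequalities [5, 8]. The lower bounds obtained by counting faces have a smaller leading constant (see [16]).

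In this work we close the gap for decompositions of fixed relative accuracy, assuming that $\varphi$ is finite and nonnegative on $[0,\infty)$. Up to a polynomial factor, the worst-case number of subproblems is $2^{\ell/2}$, the square root of the size of the binary tree. This also closes the gap for interior point methods up to a polynomial factor, and it determines the leading constant for polygons with geometrically spaced vertices. We do not obtain the same bound for the exact number of pieces of $\varphi$, nor for regular polygons.

The square root arises as follows. When two values of the parameter are far apart, the slack vector of each has a large complementarity gap with the dual vector of the other. We show that one constraint cannot carry a large share of these gaps in both directions across the same interval. So the constraints split locally into two classes, and each class alone has to distinguish all the patterns. The two classes are then counted by Tuza's weighted form [15] of the set-pair inequality of Bollobás [6]. A bound of the same order is known in a different setting, for the Nash equilibria of tropical bimatrix games [3].

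Section 2 contains the dual formulation. Section 3 proves the square-root bound, and Section 4 describes the decomposition algorithm. Section 5 gives the example showing that the exponent is optimal. The applications are in Section 6.

## 2. Preliminaries

Throughout Sections 2–4 we suppose that

**(H)** for every $x\ge0$, Problem (L(x)) has an optimal solution and $\varphi(x)\ge0$.

For $0\le\varepsilon<1$ let

$$E_\varepsilon:=\{(x,y):\ x\ge0,\ Ax+By+b\ge0,\ c^Ty\ge(1-\varepsilon)\varphi(x)\}.$$

Thus (P) is the problem of minimizing $f$ over $D\cap E_0$.

**Definition 1.** An *$\varepsilon$-decomposition* is a finite family of convex sets whose union contains $E_0$ and is contained in $E_\varepsilon$.

Such a family does not depend on $f$ or $D$. If $\varphi$ is affine, then $E_0$ is itself a polyhedron, so we exclude this case.

The dual of (L(x)) is

$$\varphi(x)=\min\{b^T\lambda+xA^T\lambda:\ B^T\lambda=-c,\ \lambda\ge0\}. \tag{1}$$

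Hence $\varphi$ is concave and piecewise affine. Being nonnegative and not identically zero on $[0,\infty)$, it is nondecreasing and positive for $x>0$. The ratio

$$r(x):=\varphi(x)/x\qquad(x>0)$$

is nonincreasing.

Let $d:=\operatorname{rank}B$. If $d=0$ then $\varphi=0$, and if $d=\ell$ then (1) has only one feasible point. So $0<d<\ell$. Put

$$\Omega:=\Big(\frac{\ell}{d}\Big)^{d/2}\Big(\frac{\ell}{\ell-d}\Big)^{(\ell-d)/2}.$$

The usual entropy estimates give

$$1\le\Omega\le\min\Big\{2^{\ell/2},\ \sqrt{(\ell+1)\tbinom{\ell}{d}}\Big\}. \tag{2}$$

**Lemma 1.** *Let $x_1,\dots,x_N>0$. For each $j$ there are a set $I_j$ of $d$ indices, vectors $s^j,\lambda^j\in R^\ell_+$ and numbers $\alpha_j,\beta_j\ge0$ such that*

(i) *$s^j_i=0$ for $i\in I_j$, and $\lambda^j_i=0$ for $i\notin I_j$;*

(ii) *$\alpha_j+\beta_jx\ge\varphi(x)$ for all $x\ge0$, with equality at $x_j$;*

(iii) *$(\lambda^k)^Ts^j=\alpha_k+\beta_kx_j-\varphi(x_j)$ for all $j,k$.*

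*Proof.* By (H), $c$ is orthogonal to $\ker B$, so we may restrict $y$ to a complement of $\ker B$. Then $(L(x_j))$ has an optimal basis $I_j$ of $d$ rows, with primal solution $y^j$ and dual solution $\lambda^j$. Put

$$s^j:=Ax_j+By^j+b,\qquad\alpha_j:=b^T\lambda^j,\qquad\beta_j:=A^T\lambda^j.$$

Then (i) holds, (ii) follows from (1), and (iii) follows from $B^T\lambda^k=-c$. The affine function in (ii) is nonnegative on $[0,\infty)$, so $\alpha_j,\beta_j\ge0$. □

## 3. A square-root bound for complementarity patterns

The next lemma is the main step of the paper. It concerns only nonnegative vectors and their complementarity gaps.

**Lemma 2.** *For $j=1,\dots,N$ let $I_j\subseteq\{1,\dots,\ell\}$ and $s^j,\lambda^j\in R^\ell_+$ satisfy* (i) *of Lemma 1. Put $G(j,k):=(\lambda^k)^Ts^j$. Suppose that $G(j,k)>0$ for $j\ne k$, and that*

$$\ell^2\,G(j,k')\,G(j',k)<G(j,k)\,G(j',k')\quad\text{whenever }\max\{j,k'\}<\min\{j',k\}. \tag{3}$$

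*Let $0<p<1$ and $\omega>0$ be such that*

$$p^{|I_j|}(1-p)^{\ell-|I_j|}\ge\omega^{-2}\quad\text{for all }j. \tag{4}$$

*Then $N<(\ell+1)(2\omega+3)$.*

*Proof.* We call $1,\dots,N$ *nodes*. For $1\le t<N$, *link* $t$ joins the nodes $t$ and $t+1$.

*Step 1: orienting the links.* An index $i$ is *leading* for an ordered pair $(j,k)$ of distinct nodes if

$$s^j_i\lambda^k_i\ge G(j,k)/\ell.$$

Every such pair has a leading index. Since $G(j,k)>0$, a leading index satisfies $i\notin I_j$ and $i\in I_k$.

Fix a link $t$. Suppose that $i$ is leading both for a pair $(j,k)$ with $j\le t<k$ and for a pair $(j',k')$ with $k'\le t<j'$. Then

$$G(j,k)\,G(j',k')\le\ell^2\,(s^j_i\lambda^{k'}_i)(s^{j'}_i\lambda^k_i)\le\ell^2\,G(j,k')\,G(j',k),$$

which contradicts (3).

Define $\sigma_i(t):=+$ if $i$ is leading for some pair $(j,k)$ with $j\le t<k$, and $\sigma_i(t):=-$ otherwise. For any $j<k$, the leading indices of $(j,k)$ and of $(k,j)$ now give:

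(a) there is $i\in I_k\setminus I_j$ with $\sigma_i=+$ on all the links $j,\dots,k-1$;

(b) there is $i\in I_j\setminus I_k$ with $\sigma_i=-$ on all the links $j,\dots,k-1$.

*Step 2: selecting nodes.* Let $h:=\ell+1$. For $h<j\le N-h$, the *left window* of $j$ consists of the links $j-h,\dots,j-1$. Its *right window* consists of the links $j,\dots,j+h-1$. We say that $i$ *turns* at $j$ if $\sigma_i$ is constant on each of the two windows and the two constants differ.

If $i$ turns at $j$, it does not turn at any $j'$ with $j<j'<j+h$, because the links $j'-1$ and $j'$ both lie in the right window of $j$. So each index turns at most once in a block of $h$ consecutive nodes. Since $h>\ell$, the block contains a node at which no index turns.

We may assume that $N\ge3h$. Let $M:=\lfloor(N-h)/(2h)\rfloor$. For $\nu=1,\dots,M$ select such a node from the block

$$\{(2\nu-1)h+1,\dots,2\nu h\}.$$

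Any two selected nodes differ by more than $h$.

*Step 3: two systems of set pairs.* For a selected node $j$ define

$$\begin{aligned}
U_j&:=\{i\notin I_j:\ \sigma_i=+\text{ on the right window of }j\},\\
V_j&:=\{i\in I_j:\ \sigma_i=+\text{ on the left window of }j\},\\
U'_j&:=\{i\notin I_j:\ \sigma_i=-\text{ on the left window of }j\},\\
V'_j&:=\{i\in I_j:\ \sigma_i=-\text{ on the right window of }j\}.
\end{aligned}$$

No index turns at $j$, so $U_j\cap U'_j=\emptyset$ and $V_j\cap V'_j=\emptyset$. Hence

$$|U_j|+|U'_j|\le\ell-|I_j|,\qquad|V_j|+|V'_j|\le|I_j|. \tag{5}$$

If $j<k$ are selected, the links $j,\dots,k-1$ include the right window of $j$ and the left window of $k$. By (a) and (b),

$$U_j\cap V_k\ne\emptyset,\qquad U'_k\cap V'_j\ne\emptyset. \tag{6}$$

*Step 4: counting.* We apply the argument of [15] to each system. Let $T$ be a random set that contains each index independently with probability $p$. The event "$V_j\subseteq T$ and $U_j\cap T=\emptyset$" has probability

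$$\pi_j:=p^{|V_j|}(1-p)^{|U_j|}.$$

By (6), these events are disjoint for different selected nodes. Thus $\sum_j\pi_j\le1$, the sum being over the selected nodes. In the same way, the numbers $\pi'_j:=p^{|V'_j|}(1-p)^{|U'_j|}$ satisfy $\sum_j\pi'_j\le1$.

By (4) and (5), $\pi_j\pi'_j\ge\omega^{-2}$. The Cauchy–Schwarz inequality gives

$$M/\omega\le\sum_j\sqrt{\pi_j\pi'_j}\le1.$$

Since $N<(2M+3)h$, the lemma follows. □

**Remark 1.** Condition (4) always holds with $p=1/2$ and $\omega=2^{\ell/2}$. If every $I_j$ has $d$ elements, it holds with $p=d/\ell$ and $\omega=\Omega$.

We now show that (3) can be arranged whenever both $\varphi$ and $r$ change geometrically.

**Theorem 1.** *Assume* (H). *Let $\delta>0$, and let $0<\xi_1<\dots<\xi_K$ satisfy*

$$\varphi(\xi_{k+1})\ge e^{\delta}\varphi(\xi_k)>0,\qquad r(\xi_{k+1})\le e^{-\delta}r(\xi_k)\qquad(1\le k<K).$$

*Then*

$$K\le12(\ell+1)\Big\lceil\frac{\ln(4\ell+2)}{\delta}\Big\rceil\,\Omega .$$

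*Proof.* Put $\rho:=4\ell+2$, $g:=\lceil\delta^{-1}\ln\rho\rceil$ and $N:=\lfloor(K-1)/(2g)\rfloor$. The points $t_\nu:=\xi_{1+\nu g}$, $\nu=0,\dots,2N$, satisfy

$$\varphi(t_{\nu+1})\ge\rho\,\varphi(t_\nu),\qquad r(t_{\nu+1})\le r(t_\nu)/\rho,\qquad t_{\nu+1}\ge\rho^2t_\nu. \tag{7}$$

Apply Lemma 1 to the points $x_j:=t_{2j-1}$, $j=1,\dots,N$.

Since $\alpha_j+\beta_jx_j=\varphi(x_j)$ and both terms are nonnegative, (7) gives

$$\alpha_j\le\varphi(t_{2j})/\rho,\qquad\beta_j\le r(t_{2j-2})/\rho. \tag{8}$$

Using Lemma 1(ii) at $t_{2j-2}$ and at $t_{2j}$, together with (8), we obtain

$$\alpha_j\ge(1-1/\rho)\,\varphi(t_{2j-2}),\qquad\beta_j\ge(1-1/\rho)\,r(t_{2j}). \tag{9}$$

In particular $z_j:=\alpha_j/\beta_j$ is well defined. By (7)–(9), both $x_j$ and $z_j$ lie in the interval

$$\big[(\rho-1)\,t_{2j-2},\ t_{2j}/(\rho-1)\big].$$

Therefore

$$\min\{x_k,z_k\}\ge(\rho-1)^2\max\{x_j,z_j\}\quad\text{for }j<k. \tag{10}$$

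By Lemma 1(iii), for all $j,k$,

$$G(j,k)\le\alpha_k+\beta_kx_j\le2\beta_k\max\{x_j,z_k\}. \tag{11}$$

If $j<k$, then (7) and (9) give

$$\varphi(x_j)\le\varphi(t_{2k-2})/\rho\le\alpha_k/(\rho-1)\le\alpha_k/2.$$

If $j>k$, they give

$$\varphi(x_j)=x_jr(x_j)\le x_jr(t_{2k})/\rho\le\beta_kx_j/2.$$

Hence

$$G(j,k)\ge\beta_kz_k/2\ \ \text{ if }j<k,\qquad G(j,k)\ge\beta_kx_j/2\ \ \text{ if }j>k. \tag{12}$$

Now let $\max\{j,k'\}<\min\{j',k\}$. From (10)–(12),

$$\frac{G(j,k')\,G(j',k)}{G(j,k)\,G(j',k')}\le16\,\frac{\max\{x_j,z_{k'}\}\max\{x_{j'},z_k\}}{z_k\,x_{j'}}=16\,\frac{\max\{x_j,z_{k'}\}}{\min\{x_{j'},z_k\}}\le\frac{16}{(\rho-1)^2}<\frac1{\ell^2}.$$

So (3) holds. Lemma 2 and Remark 1 give $N<(\ell+1)(2\Omega+3)$. Thus

$$K\le2g(N+1)\le12(\ell+1)\,g\,\Omega .$$

□

## 4. A decomposition algorithm

The algorithm moves along the $x$-axis and closes an interval only when both $\varphi$ and $r$ have changed by the tolerance. We set $r_0:=\lim_{x\downarrow0}r(x)$. If $\varphi(0)>0$, then $r_0=+\infty$. Otherwise $r_0$ is the minimum of $A^T\lambda$ over the optimal solutions of (1) at $x=0$, and $0<r_0<\infty$.

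**ALGORITHM.** Fix $0<\varepsilon<1$. Let $\xi_0:=0$ and compute $\varphi(0)$ and $r_0$.

*Iteration $k$* ($k=0,1,\dots$).

a) Solve the two linear programs in $(x,y)$

$$\xi':=\inf\{x\ge\xi_k:\ Ax+By+b\ge0,\ (1-\varepsilon)c^Ty\ge\varphi(\xi_k)\},$$

$$\xi'':=\sup\{x\ge\xi_k:\ Ax+By+b\ge0,\ c^Ty\ge(1-\varepsilon)r_kx\}.$$

Here $\inf\emptyset=+\infty$, and $\xi'':=0$ if $r_k=+\infty$. Set $\xi_{k+1}:=\max\{\xi',\xi''\}$.

b) If $\xi_{k+1}$ is finite, compute $\varphi(\xi_{k+1})$ and $r_{k+1}:=r(\xi_{k+1})$. Let $\psi_k$ be the affine function that agrees with $\varphi$ at $\xi_k$ and $\xi_{k+1}$. If $\xi_{k+1}=+\infty$, let

$$\psi_k(x):=\begin{cases}\varphi(\xi_k)&\text{if }\xi'=+\infty,\\ \varphi(\xi_k)+(1-\varepsilon)r_k(x-\xi_k)&\text{otherwise.}\end{cases}$$

c) Minimize $f$ over $D\cap Z_k$, where

$$Z_k:=\{(x,y):\ \xi_k\le x\le\xi_{k+1},\ Ax+By+b\ge0,\ c^Ty\ge\psi_k(x)\}.$$

Update the least value $\hat f$ found so far and the corresponding point.

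d) If $\xi_{k+1}=+\infty$, terminate. Otherwise go to iteration $k+1$.

**Theorem 2.** *Assume* (H).

(i) *The functions $\psi_k$ form a continuous piecewise affine function $\psi$ on $[0,\infty)$ with $(1-\varepsilon)\varphi\le\psi\le\varphi$. The polyhedra $Z_k$ form an $\varepsilon$-decomposition. In particular $\hat f$ does not exceed the optimal value of* (P)*, and if $\hat f$ is finite, it is attained at a point of $D\cap E_\varepsilon$.*

(ii) *The algorithm terminates after at most*

$$1+12(\ell+1)\Big\lceil\frac{\ln(4\ell+2)}{\varepsilon}\Big\rceil\,\Omega=O\big(\varepsilon^{-1}2^{\ell/2}\,\ell\log\ell\big)$$

*iterations, each of which solves at most four linear programs.*

*Proof.* (i) First, $\xi_{k+1}>\xi_k$. Indeed $\xi'>\xi_k$ if $\varphi(\xi_k)>0$. If $\varphi(\xi_k)=0$, then $k=0$ and $\varphi(x)=r_0x$ near $0$, so $\xi''>0$.

Next we show that $\psi_k\le\varphi$ on the $k$th interval. This follows from concavity if $\xi_{k+1}$ is finite, and from monotonicity if $\xi'=+\infty$. In the remaining case $\xi''=+\infty$, so $\varphi(x)\ge(1-\varepsilon)r_kx$ for all $x\ge\xi_k$. Then $\varphi-\psi_k$ is concave and bounded below on $[\xi_k,\infty)$, hence nondecreasing, and it vanishes at $\xi_k$.

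For the lower estimate, suppose first that $\xi_{k+1}=\xi'$. On the $k$th interval we then have

$$(1-\varepsilon)\varphi(x)\le\varphi(\xi_k)\le\psi_k(x).$$

Otherwise $\xi_{k+1}=\xi''$ and $r_k$ is finite. The inequality $\psi_k(x)\ge(1-\varepsilon)r_kx$ holds at both ends of a finite interval, and by the definition of $\psi_k$ on an infinite one. Since $\varphi(x)\le r_kx$ for $x\ge\xi_k$, again $\psi_k\ge(1-\varepsilon)\varphi$.

Consecutive functions $\psi_k$ agree at their common endpoint. By (ii), proved below, finitely many intervals cover $[0,\infty)$. Hence $E_0\subseteq\bigcup_kZ_k\subseteq E_\varepsilon$, and the statement on $\hat f$ follows.

(ii) Let $k\ge1$ and let $\xi_{k+1}$ be finite. By continuity and monotonicity,

$$\varphi(\xi_{k+1})\ge\varphi(\xi')=\frac{\varphi(\xi_k)}{1-\varepsilon},\qquad r(\xi_{k+1})\le r(\xi'')=(1-\varepsilon)\,r(\xi_k).$$

Since $1-\varepsilon\le e^{-\varepsilon}$, Theorem 1 with $\delta=\varepsilon$ bounds the number $K$ of finite points $\xi_1,\xi_2,\dots$. There are $K+1$ iterations, and (2) gives the last estimate. □

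**Remark 2.** Bounded parameter ranges are also covered. Suppose that (H) holds only for $0\le x\le1$. The substitution $x=t/(1+t)$, $y=\eta/(1+t)$ gives an inner problem with the $\ell$ constraints $(A+b)t+B\eta+b\ge0$, which satisfies (H). It preserves convexity and relative errors. One more polyhedron covers $x=1$.

## 5. A worst-case example

The example adapts to a hyperbola the folding used by Ben-Tal and Nemirovski [5] for the disc. It is an instance of the reflection relations of Kaibel and Pashkovich [9].

Let $m\ge3$ and $a_k:=2^{2^{m-1-k}}$ for $k=1,\dots,m-1$. Define affine functions of $(x,y_1,\dots,y_m)$ by

$$u_0:=x,\quad v_0:=1,\qquad u_k:=a_ky_k,\quad v_k:=\frac{u_{k-1}+v_{k-1}-y_k}{a_k}.$$

The inner problem, with $\ell=2m$ constraints, is

$$\varphi(x):=\max\{y_m:\ y_k\le u_{k-1},\ y_k\le v_{k-1}\ \ (k=1,\dots,m)\}. \tag{13}$$

Let $J$ be the set of the $2^{m-1}$ odd integers $j$ with $|j|<2^{m-1}$.

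**Lemma 3.** *Problem* (13) *satisfies* (H). *For $j\in J$ we have $\varphi(4^j)=2^j$, and $\varphi$ is affine between consecutive points $4^j$, $j\in J$.*

*Proof.* For $x\ge0$ the choice $y_k:=\min\{u_{k-1},v_{k-1}\}$ is feasible and nonnegative, so $\varphi(x)\ge0$. It gives $u_kv_k=x$ for every $k$. If $x=4^j$ with $j\in J$, then the numbers $\theta_k:=\log_4(u_k/v_k)$ satisfy

$$\theta_0=j,\qquad\theta_k=2^{m-1-k}-|\theta_{k-1}|.$$

By induction, $\theta_k$ is odd and $|\theta_k|<2^{m-1-k}$ for $k\le m-2$. Hence $\theta_{m-1}=0$ and $y_m=\sqrt x$. Thus $\varphi(4^j)\ge2^j$.

For the upper estimate define, for $u,v>0$,

$$\Phi(u,v):=\inf\{u/t+vt:\ t\text{ is an integer power of }4\}.$$

This function is concave and symmetric, and $\Phi(au,v/a)=\Phi(u,v)$ whenever $a$ is a power of $4$.

Let $y$ be feasible with $y_m>0$. Going backwards through the constraints, all $y_k,u_k,v_k$ are positive. The point $(u_{k-1},v_{k-1})$ is a convex combination of $(y_k,\,u_{k-1}+v_{k-1}-y_k)$ and the same point with its coordinates exchanged. For $k\le m-2$ the number $a_k$ is a power of $4$, so

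$$\Phi(u_k,v_k)=\Phi(y_k,\,u_{k-1}+v_{k-1}-y_k)\le\Phi(u_{k-1},v_{k-1}).$$

Write $u:=u_{m-2}$ and $v:=v_{m-2}$. Since $a_{m-1}=2$, the last four constraints give $u,v\ge y_m/2$ and $u+v\ge5y_m/2$. For $t=1$ and for $t\ge4$ it follows that

$$\frac ut+vt=\frac{u+v}{t}+\Big(t-\frac1t\Big)v\ge\Big(\frac2t+\frac t2\Big)y_m\ge\frac52\,y_m.$$

The case $t\le1/4$ is symmetric. Therefore $y_m\le\frac25\Phi(u,v)\le\frac25\Phi(x,1)$.

We conclude that $\varphi(x)\le\frac25(x/t+t)$ for every $x\ge0$ and every power $t$ of $4$, which proves (H). For $t=2^{j+1}$ this affine bound equals $2^j$ at $x=4^j$ and $2^{j+2}$ at $x=4^{j+2}$. The remaining statements follow by concavity. □

**Theorem 3.** *For $0\le\varepsilon\le1/2$, every $\varepsilon$-decomposition for the inner problem* (13) *has at least $2^{\ell/2-2}$ members.*

*Proof.* For each $j\in J$ fix a point $w^j\in E_0$ with $x=4^j$. Suppose that a convex set $Z\subseteq E_\varepsilon$ contains $w^j$ and $w^{j'}$ with $j'\ge j+4$. At the point of the segment between them where $x=4^{j+2}$, we have

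$$y_m=2^j+\frac{4^{j+2}-4^j}{2^j+2^{j'}}\le\Big(1+\frac{15}{17}\Big)2^j<\frac12\,\varphi(4^{j+2}).$$

This point is not in $E_\varepsilon$, a contradiction. So each member contains at most two of the $2^{m-1}$ points $w^j$. □

## 6. Applications

### Interior point methods

Consider a linear program

$$v^*:=\min\{\gamma^Tz:\ Hz=h,\ z\ge0\},\qquad z\in R^n,\ n\ge2, \tag{LP}$$

such that both it and its dual are strictly feasible. For $i=1,\dots,n$ and $x\ge0$ let

$$\varphi_i(x):=\max\{z_i:\ Hz=h,\ z\ge0,\ \gamma^Tz\le v^*+x\}.$$

For $0<\eta\le1$, the *straight line complexity* $\mathrm{SLC}_\eta(\varphi_i)$ is the least number of pieces of a continuous piecewise affine function $\psi$ with $\eta\varphi_i\le\psi\le\varphi_i$ on $[0,\infty)$.

We use the following theorem from the full version of [2]. Started in a Euclidean neighbourhood of the central path of sufficiently small fixed radius, the interior point method given there finds exact primal and dual optimal solutions of (LP) in

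$$O\Big(\min_{0<\eta\le1}\ \sqrt n\,\log\frac n\eta\ \sum_{i=1}^n\mathrm{SLC}_\eta(\varphi_i)\Big) \tag{14}$$

iterations.

**Theorem 4.** *Under these assumptions, $\mathrm{SLC}_{1/2}(\varphi_i)=O(2^{n/2}\,n\log n)$ for every $i$, and the method of* [2] *terminates in $O(2^{n/2}n^{5/2}\log^2n)$ iterations.*

*Proof.* Strict dual feasibility makes the level sets of (LP) compact, so $\varphi_i$ is finite and nonnegative on $[0,\infty)$. After the equations are eliminated, $\varphi_i$ is the value of a problem (L(x)) with $\ell=n+1$ that satisfies (H). If $\varphi_i$ is affine, one piece suffices. Otherwise apply Theorem 2 with $\varepsilon=1/2$. Then take $\eta=1/2$ in (14). □

**Remark 3.** Allamigeon, Gaubert and Vandame [4] constructed linear programs over combinatorial cubes of dimension $k$, thus with $n=2k$ inequalities, on which path-following methods based on self-concordant barriers need on the order of $2^k$ iterations. So the base $\sqrt2$ in Theorem 4 cannot be lowered for this class of methods.

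### Extended formulations

The *extension complexity* $\mathrm{xc}(\Pi)$ of a polygon $\Pi$ is the least number of inequalities, equations not being counted, in the description of a polyhedron that has $\Pi$ as an affine image.

**Theorem 5.** *For $N\ge3$ let $\Pi_N:=\operatorname{conv}\{(16^j,4^j):\ j=1,\dots,N\}$. Then*

$$2\log_2N-O(\log\log N)\le\mathrm{xc}(\Pi_N)\le2\lceil\log_2N\rceil+3.$$

*Proof.* For the upper bound take $m:=\lceil\log_2N\rceil+1$ in (13). The projection of its feasible set to the coordinates $(x,y_m)$ is the region below the graph of the concave function $\varphi$. Choose $N$ consecutive points $(4^j,2^j)$, $j\in J$, and require $(x,y_m)$ to lie on or above the line through the first and the last of them. By Lemma 3 and concavity, the projection becomes the convex hull of these points. This is $\Pi_N$ up to a scaling of the axes, and $2m+1$ inequalities are used.

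For the lower bound we use the factorization of Yannakakis [18]. Take a polyhedron with $\ell=\mathrm{xc}(\Pi_N)$ inequalities that has $\Pi_N$ as an affine image. Put $\tau_j:=4^j$, and let $s^j$ be the slack vector of a preimage of the vertex $(\tau_j^2,\tau_j)$.

The affine function $(X,Y)\mapsto X-2\tau_kY+\tau_k^2$ has minimum zero on $\Pi_N$. By linear programming duality, its pullback to the polyhedron is a nonnegative combination $\lambda^k$ of the slacks. Hence

$$G(j,k)=(\lambda^k)^Ts^j=(\tau_j-\tau_k)^2.$$

Since $G(j,j)=0$, condition (i) of Lemma 1 holds with $I_j$ the support of $\lambda^j$. Moreover $G(j,k)\le\max\{\tau_j,\tau_k\}^2$ for all $j,k$, and $G(j,k)\ge\frac12\max\{\tau_j,\tau_k\}^2$ for $j\ne k$.

Let $g$ be the least integer with $4^g>2\ell$, and keep the vertices $1,\,1+g,\,1+2g,\dots$. For kept vertices with $\max\{j,k'\}<\min\{j',k\}$,

$$\frac{G(j,k')\,G(j',k)}{G(j,k)\,G(j',k')}\le4\,\frac{\max\{\tau_j,\tau_{k'}\}^2}{\min\{\tau_{j'},\tau_k\}^2}\le\frac4{16^g}<\frac1{\ell^2}.$$

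Lemma 2 with $p=1/2$ gives

$$N<g(\ell+1)\big(2^{\ell/2+1}+3\big).$$

By the upper bound, $\ell=O(\log N)$. Taking logarithms completes the proof. □

**Remark 4.** The bounds of Theorems 1, 2 and 4 are independent of the data. For rational data, the number of iterations of the algorithm in Section 4 is also polynomial in the input length and $1/\varepsilon$, because all positive breakpoints of $\varphi$ have polynomial length. So for fixed $\varepsilon$ the worst case requires coefficients of exponential length, as in (13).

**Remark 5.** Theorem 1 bounds the exact number of breakpoints of $\varphi$ only when consecutive breakpoints are separated in both $\varphi$ and $r$. Whether every one-parameter linear program with $\ell$ inequalities has at most $2^{\ell/2+o(\ell)}$ breakpoints is not settled here. This is closely related to von Stengel's question [17] whether a nondegenerate $n\times n$ bimatrix game of rank one can have more than $2^n$ Nash equilibria.

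## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, *Interior point methods are not worse than simplex*, Proc. 63rd IEEE FOCS (2022), 267–277. Full version: arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert and F. Meunier, *Tropical complementarity problems and Nash equilibria*, SIAM J. Discrete Math. **37** (2023), 1645–1665.

[4] X. Allamigeon, S. Gaubert and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proc. 54th ACM STOC (2022), 515–528.

[5] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. **26** (2001), 193–205.

[6] B. Bollobás, *On generalized graphs*, Acta Math. Acad. Sci. Hungar. **16** (1965), 447–452.

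[7] C. Buchheim and L. T. Duer, *Parameterized complexity of bilevel linear optimization*, arXiv:2612.28938 (2026).

[8] S. Fiorini, T. Rothvoß and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom. **48** (2012), 658–668.

[9] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, Proc. IPCO 2011, Lecture Notes in Comput. Sci. **6655**, 287–300.

[10] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[11] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

[12] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program. **19** (1980), 213–219.

[13] L. D. Muu and N. V. Quy, *Methods for finding global optimal solutions to linear programs with equilibrium constraints*, Acta Math. Vietnam. **26** (2001), 333–347.

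[14] N. Sugishita and M. Carvalho, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126 (2025).

[15] Zs. Tuza, *Inequalities for two set systems with prescribed intersections*, Graphs Combin. **3** (1987), 75–80.

[16] A. Vandaele, N. Gillis and F. Glineur, *On the linear extension complexity of regular $n$-gons*, Linear Algebra Appl. **521** (2017), 217–239.

[17] B. von Stengel, *Rank-1 games with exponentially many Nash equilibria*, arXiv:1211.2405 (2012).

[18] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
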